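# Exact Constraint Qualifications and Best Constants for ε-Strong Duality in Convex Semidefinite Optimization Problems with Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Lee proved that, if a characteristic cone is closed, every ε-approximate solution of a convex semidefinite problem with a conic constraint gives a 2ε-approximate solution of its Wolfe type dual. For ε > 0, any κ > 1 and any closed convex constraint cone, we find a necessary and sufficient condition for this conclusion to hold with κε for all real-valued convex objectives. The condition is strictly weaker than closedness and strictly stronger than the absence of duality gaps. For nice constraint cones it becomes a geometric alternative that does not depend on κ, and we also characterize the case κ = 1. No constant below 1 is possible for a nonzero cone. Examples show that, without niceness, every number greater than 1 is the best constant of some system.

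## 1. Introduction

We study the minimization of a convex function subject to a linear matrix inequality $F(x)\succeq0$ and a conic constraint $x\in C$.

Optimality conditions for approximate solutions of convex programs go back at least to [1]. Kim and Lee [2] obtained ε-duality theorems for semidefinite problems, and Lee and Lee [3] added the conic constraint. The main theorem of [3] assumes that a characteristic cone is closed. It states that each ε-approximate solution $\bar x$ can be completed to a 2ε-approximate solution $(\bar x,Z)$ of a Wolfe type dual problem. Later extensions to robust and symmetric cone problems [4, 5] also assume a characteristic cone qualification. Yokoyama and Shiraishi [6] gave ε-optimality conditions without Slater's condition, for points whose error is strictly less than ε.

For Lagrangian duality the exact hypotheses are known. Closedness is equivalent to zero gap with dual attainment for all linear objectives, and Pataki [7] described it geometrically for nice cones. Zero gap without attainment was studied and characterized in [8–11]. We show that neither property is the exact hypothesis for the theorem of [3] when ε > 0.

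Our aim is to determine that hypothesis and the best constant. Write SD(κ) for the conclusion of [3], with κε in place of 2ε, required for all real-valued convex objectives and all ε > 0. We prove the following.

1. For every closed convex cone $C$ and every κ > 1, SD(κ) is equivalent to a condition Q(κ) on the affine inequalities valid on the feasible set (Theorem 3.7).
2. Let $C$ be nice; this includes polyhedral, second-order and semidefinite cones. Then SD(2) holds exactly when either the matrices $F(x)$ at distinct feasible points are incomparable, or a condition on one tangent cone of $C$ holds. In that case SD(κ) holds for every κ > 1 (Theorem 3.9).
3. Under the hypothesis of [3], SD(1) holds, and the constant 1 is optimal if $C\ne\{0\}$. For nice $C$ we characterize SD(1). For polyhedral $C$ it is equivalent to closedness (Theorem 3.10).

The paper ends with examples that separate these conditions. The last one shows that, for general $C$, the best constant can be any number greater than 1.

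## 2. Preliminaries

The primal problem is

$$
\text{(SDP)}\qquad \text{minimize } f(x)\quad\text{subject to } F(x):=F_0+\sum_{i=1}^m x_iF_i\succeq0,\quad x\in C. \tag{2.1}
$$

Here $f:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is a closed convex cone, and each $F_i$ lies in the space $S_n$ of real symmetric $n\times n$ matrices. Let $S$ be the positive semidefinite cone, let $\hat F(x)=\sum_i x_iF_i$, and let $\hat F^*$ be the adjoint of $\hat F$. We write $\operatorname{Tr}[ZF]$ for the affine function $x\mapsto\operatorname{Tr}[ZF(x)]$.

The feasible set $A$ is assumed nonempty, and $p:=\inf_Af$. A point $\bar x\in A$ is an *ε-approximate solution* if $f(\bar x)\le p+\varepsilon$.

The positive dual cone of a convex cone $K$ is denoted by $K^+$. An affine function is nonnegative on $K$ exactly when it equals $\langle c,\cdot\rangle+\gamma$ with $c\in K^+$ and $\gamma\ge0$.

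**Definition 2.1.** Let $\mathcal P$ be the cone of affine functions that are nonnegative on $A$, and let $\mathcal M$ be the space of affine functions that vanish on $A$. The *characteristic cone* is

$$
\mathcal D=\{\ell \text{ affine}\mid \ell\ge\operatorname{Tr}[ZF]\text{ on }C\text{ for some }Z\in S\}. \tag{2.2}
$$

The system $(C,F)$ is *gap-free* if $\ell+\delta\in\mathcal D$ for all $\ell\in\mathcal P$ and $\delta>0$.

If $\langle u,\cdot\rangle-\alpha$ is identified with $(u,\alpha)$, then $\mathcal D$ is the convex cone assumed closed in [3, Theorem 3.3].

Fix a point $a$ in the relative interior $\operatorname{ri}A$. Then

$$
\ell\in\mathcal P,\quad \ell(a)=0\quad\Longrightarrow\quad \ell\in\mathcal M. \tag{2.3}
$$

The tangent cones $T_C=\operatorname{cl}(C+\mathbb Ra)$ and $T_S=\operatorname{cl}(S+\mathbb RF(a))$ have the duals

$$
T_C^+=\{c\in C^+\mid\langle c,a\rangle=0\},\qquad T_S^+=\{Z\in S\mid \operatorname{Tr}[ZF(a)]=0\}. \tag{2.4}
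$$

By (2.3), they do not depend on the choice of $a$. By (2.4), an affine function that is nonnegative on $C$ and zero at $a$ is nonnegative on $T_C$.

**Definition 2.2.** The *antichain condition* holds if $x,y\in A$ and $F(y)\succeq F(x)$ imply $y=x$.

**Definition 2.3.** Let $K\in\{C,T_C\}$ and $K'\in\{S,T_S\}$. Condition $R(K,K')$ holds if

$$
x_k\in K,\quad F(x_k)+\delta_kI\in K',\quad \delta_k\downarrow0\quad\Longrightarrow\quad \operatorname{dist}(x_k,\operatorname{aff}A)\to0. \tag{2.5}
$$

**Definition 2.4.** The cone $C$ is *nice* if $C^++E^\perp$ is closed for every face $E$ of $C$.

Polyhedral, second-order, semidefinite and spectrahedral cones are nice (see [7]), and so are hyperbolicity cones [12].

**Proposition 2.5** (see [3, Lemma 2.8], [13, Section 8.3], [14, Theorems 31.1 and 21.1]).

(i) $\mathcal P=\operatorname{cl}\mathcal D$.

(ii) Let $K\subset\mathbb R^m$ be convex, let $K'\subset S_n$ be a closed convex cone, and let $G:\mathbb R^m\to S_n$ be affine with $G(K)\cap\operatorname{int}K'\ne\emptyset$. If $v=\inf\{f(x)\mid x\in K,\ G(x)\in K'\}$ is finite, then $f-\operatorname{Tr}[ZG]\ge v$ on $K$ for some $Z\in (K')^+$.

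(iii) If $p$ is finite, then $f\ge p+\ell$ on $\mathbb R^m$ for some $\ell\in\mathcal P$.

(iv) If the maximum of two affine functions is nonnegative on $C$, then so is some convex combination of them.

The next lemma is the classical zero gap result for bounded solution sets.

**Lemma 2.6.** Let $G:\mathbb R^m\to S_n$ be affine. Suppose that $f$ attains its minimum $v$ over $\{x\in C\mid G(x)\succeq0\}$ on a nonempty bounded set. Then for each $\delta>0$ there is $Z\in S$ with $f-\operatorname{Tr}[ZG]\ge v-\delta$ on $C$.

*Proof.* By Proposition 2.5(ii), it suffices to find $t>0$ with $f\ge v-\delta$ on $\{x\in C\mid G(x)+tI\succeq0\}$. If there is none, choose $x_k\in C$ with $G(x_k)+I/k\succeq0$ and $f(x_k)<v-\delta$. This sequence has no cluster point, so $\|x_k\|\to\infty$.

Let $x^*$ be a minimizer and let $\rho>0$. The points of the segments $[x^*,x_k]$ at distance $\rho$ from $x^*$ have a cluster point, which is a minimizer by convexity. Since $\rho$ is arbitrary, this contradicts boundedness. □

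Our geometric results use the hypothesis

$$
\mathcal P=\mathcal D+\mathcal M. \tag{H}
$$

The following lemma is a form of the facial reduction principle of Borwein and Wolkowicz [15]; see also [7].

**Lemma 2.7.** (H) holds if $\mathcal D$ is closed, or if $C$ is nice, or if $a\in\operatorname{ri}C$.

*Proof.* The first case follows from Proposition 2.5(i). For the other two, let $E$ be the smallest face of $C$ containing $a$. Then $a\in\operatorname{ri}E$, $A\subset E$, and $C^++E^\perp$ is closed.

Let $\Pi$ be the orthogonal projection onto the range of $F(a)$. For $x\in A$ and small $t>0$ we have $a+t(a-x)\in A$, so $(1+t)F(a)\succeq tF(x)\succeq0$. Hence $F(x)=\Pi F(x)\Pi$ on $A$.

Any $\ell\in\mathcal P$ is a limit of functions $\operatorname{Tr}[Z_kF]+\langle c_k,\cdot\rangle+\gamma_k$ with $Z_k\in S$, $c_k\in C^+$ and $\gamma_k\ge0$. At $a$ the three summands are nonnegative, hence bounded. So $\gamma_k$ and $\Pi Z_k\Pi$ are bounded. The projections of $c_k$ onto $\operatorname{span}E$ lie in $C^++E^\perp$, and they are bounded because $a\in\operatorname{ri}E$.

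Passing to a subsequence, we obtain $Z\in S$, $c\in C^+$ and $\gamma\ge0$ with $\ell=\operatorname{Tr}[ZF]+\langle c,\cdot\rangle+\gamma$ on $A$. Thus $\ell\in\mathcal D+\mathcal M$. The reverse inclusion is clear. □

Conditions of the type (2.5) are related to the asymptotic conditions of [8, 9]. They have the following dual form.

**Lemma 2.8.** $R(K,K')$ holds if and only if, for all $h\in\mathcal M$ and $\delta>0$, there is $Z\in(K')^+$ with $h+\delta\ge\operatorname{Tr}[ZF]$ on $K$.

*Proof.* (⇒) The function $|h|$ is at most a multiple of $\operatorname{dist}(\cdot,\operatorname{aff}A)$. So for some $t>0$ we have $h\ge-\delta$ on $\{x\in K\mid F(x)+tI\in K'\}$. Since $F(a)+tI\in\operatorname{int}K'$ and $(K')^+\subset S$, Proposition 2.5(ii) gives $Z$.

(⇐) For a sequence as in (2.5), $h(x_k)+\delta\ge-\delta_k\operatorname{Tr}Z$. Hence $\liminf h(x_k)\ge0$. Applying this to $\pm h$ gives $h(x_k)\to0$ for every $h\in\mathcal M$, so $\operatorname{dist}(x_k,\operatorname{aff}A)\to0$. □

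## 3. ε-Duality Theorems

The Wolfe type dual problem of [3] is

$$
\begin{aligned}
\text{(SDD)}\qquad&\text{maximize } L(y,Z):=f(y)-\operatorname{Tr}[ZF(y)]\\
&\text{subject to } 0\in\partial_{\varepsilon_0}f(y)-\hat F^*(Z)+N_C^{\varepsilon_1}(y),\quad y\in C,\quad Z\succeq0,\\
&\phantom{\text{subject to }}\ \varepsilon_0,\varepsilon_1\ge0,\quad \varepsilon_0+\varepsilon_1\le\varepsilon .
\end{aligned}\tag{3.1}
$$

Here $\partial_{\varepsilon_0}$ is the $\varepsilon_0$-subdifferential, and $N_C^{\varepsilon_1}$ is the $\varepsilon_1$-subdifferential of the indicator function of $C$. Let $w$ be the optimal value of SDD. A feasible pair $(y,Z)$ is a *κε-approximate solution* if $L(y,Z)\ge w-\kappa\varepsilon$.

For $Z\in S$, put $g(Z)=\inf_{y\in C}L(y,Z)$. Then $g(Z)\le p$.

**Lemma 3.1.** A pair $(y,Z)\in C\times S$ is feasible for SDD if and only if

$$
L(y,Z)\le g(Z)+\varepsilon. \tag{3.2}
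$$

Consequently:

(i) $w\le p+\varepsilon$ (ε-weak duality, [3, Theorem 3.2]);

(ii) if $\varepsilon>0$, $g(Z)$ is finite, and $L(y,Z)\ge g(Z)+\varepsilon$ for some $y\in C$, then $w\ge g(Z)+\varepsilon$.

*Proof.* By the sum rule [3, Proposition 2.6], the constraint in (3.1) says that $0$ is an ε-subgradient at $y$ of the sum of $L(\cdot,Z)$ and the indicator function of $C$. This is (3.2), and (i) follows. In (ii), the continuous function $L(\cdot,Z)$ takes the value $g(Z)+\varepsilon$ somewhere on the connected set $C$. □

**Definition 3.2.** Let $\kappa\ge0$. The system $(C,F)$ has property SD(κ) if, for every convex $f:\mathbb R^m\to\mathbb R$, every $\varepsilon>0$ and every ε-approximate solution $\bar x$ of SDP, there is $Z\in S$ such that $(\bar x,Z)$ is a κε-approximate solution of SDD.

The requirement is invariant under $(f,\varepsilon,Z)\mapsto(\alpha f+\beta,\alpha\varepsilon,\alpha Z)$ for $\alpha>0$. So fixing a single $\varepsilon>0$ gives the same property. Theorem 3.3 of [3] gives SD(2) when $\mathcal D$ is closed.

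For $x\in A$ and affine $\ell$, define

$$
\begin{aligned}
B(x)&=\{y\in C\mid F(y)\succeq F(x)\}\subset A,\\
\Lambda(\ell,x)&=\{Z\in S\mid \ell(y)\ge\operatorname{Tr}[Z(F(y)-F(x))]\text{ for all }y\in C\}.
\end{aligned}\tag{3.3}
$$

Clearly $\Lambda(\ell,x)+\alpha\Lambda(\ell',x)\subset\Lambda(\ell+\alpha\ell',x)$ for $\alpha\ge0$. Moreover, for $Z\in S$,

$$
\ell\ge\operatorname{Tr}[ZF]\text{ on }C\quad\Longrightarrow\quad Z\in\Lambda(\ell,x)\ \text{ and }\ \operatorname{Tr}[ZF(x)]\le\ell(x). \tag{3.4}
$$

**Definition 3.3.** Condition Q(κ) holds if, whenever $x\in A$, $\ell\in\mathcal P$ and $\varepsilon>0$ satisfy

$$
\ell(x)\le\varepsilon\qquad\text{and}\qquad\{y\in B(x)\mid\ell(y)=0\}\ne\{x\}, \tag{3.5}
$$

there is $Z\in\Lambda(\ell,x)$ with $\operatorname{Tr}[ZF(x)]\le\kappa\varepsilon$.

The second requirement in (3.5) is automatic if $\ell(x)>0$.

Three lemmas prepare the main theorem. The first is needed because SD(κ) compares $L(\bar x,Z)$ with $w$, not with $p$, and so does not visibly exclude a duality gap.

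**Lemma 3.4.** If SD(κ) or Q(κ) holds for some $\kappa\ge0$, then the system is gap-free.

*Proof.* It suffices to treat $\ell\in\mathcal P$ with $\inf_A\ell=0$.

Assume Q(κ). Given $\delta>0$, take $x\in A$ with $\ell(x)\le\delta$, and apply Q(κ) to $\ell+\delta$ with $\varepsilon=2\delta$. This gives $\ell+(1+2\kappa)\delta\in\mathcal D$, as required.

Assume SD(κ), and put $b=\inf\{\delta\mid\ell+\delta\in\mathcal D\}\ge0$. For the objective $\ell$, SDD has a feasible point, so $b<\infty$ by (3.2). Suppose that $b>0$. Take

$$
f=\max\{\ell,-b/2\},\qquad 0<\varepsilon<b/4,
$$

and $x\in A$ with $\ell(x)\le\varepsilon$. Then $p=0$ and $x$ is an ε-approximate solution. Let $Z$ be given by SD(κ), and put $s=\operatorname{Tr}[ZF(x)]$.

Since $f\ge-b/2$, some pair $(y,0)$ is feasible for SDD, and $w\ge-b/2$. Thus $\varepsilon-s\ge L(x,Z)\ge-b/2-\kappa\varepsilon$, that is,

$$
s\le b/2+(\kappa+1)\varepsilon. \tag{3.6}
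$$

By (3.2), $f-\operatorname{Tr}[ZF]+s+\varepsilon\ge0$ on $C$. Proposition 2.5(iv) gives $\theta\in[0,1]$ with

$$
\theta\ell-(1-\theta)b/2-\operatorname{Tr}[ZF]+s+\varepsilon\ge0\quad\text{on }C. \tag{3.7}
$$

Evaluating at $x$ yields $\theta\ge1-4\varepsilon/b>0$. Hence (3.7) shows that $\ell+(s+\varepsilon)/\theta\in\mathcal D$. With (3.6) we get

$$
b\le\frac{b/2+(\kappa+2)\varepsilon}{1-4\varepsilon/b}.
$$

Letting $\varepsilon\downarrow0$ gives $b\le b/2$, a contradiction. □

**Lemma 3.5.** Let $x\in A$, $y\in B(x)\setminus\{x\}$, and $\ell\in\mathcal P$ with $\ell(x)=\ell(y)=0$. For $\varepsilon>0$, put

$$
f=\ell+\varepsilon\,\frac{\|\cdot-y\|^2}{\|x-y\|^2}. \tag{3.8}
$$

Then $x$ is an ε-approximate solution of SDP. If $(x,Z)$ is a κε-approximate solution of SDD, then $Z\in\Lambda(\ell,x)$ and $\operatorname{Tr}[ZF(x)]\le\kappa\varepsilon$.

*Proof.* We have $p=0$ and $f(x)=\varepsilon$, and $y$ is the only minimizer. Lemma 2.6 gives $\sup g=0$. Since $C\ne\{0\}$, the Lagrangian of every multiplier is unbounded above on $C$. So $w=\varepsilon$ by Lemma 3.1. The inequality $L(x,Z)\ge w-\kappa\varepsilon$ now reads $\operatorname{Tr}[ZF(x)]\le\kappa\varepsilon$.

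By (3.2), the function $\varphi=f-\operatorname{Tr}[Z(F-F(x))]$ is nonnegative on $C$. Also $\varphi(y)\le0$, because $y\in B(x)$. Thus $y$ minimizes $\varphi$ on $C$ with value $0$, and the linearization of $\varphi$ at $y$ is nonnegative on $C$. That linearization is $\ell-\operatorname{Tr}[Z(F-F(x))]$. □

**Lemma 3.6.** Let $\varepsilon>0$, let $\bar x\in A$ satisfy $f(\bar x)=p+\varepsilon$, and let $f\ge p+\ell$ with $\ell\in\mathcal P$. Suppose that $B(\bar x)=\{\bar x\}$, or that $\{y\in B(\bar x)\mid\ell(y)=0\}=\{\bar x\}$. Let $Y_\delta\in S$ satisfy $g(Y_\delta)\ge p-\delta$ for each $\delta>0$. Then there is $Z_1\in S$ such that, for each $t\in(0,1)$, the pair

$$
\bigl(\bar x,\ (1-t)Y_\delta+tZ_1\bigr) \tag{3.9}
$$

is feasible for SDD for all sufficiently small $\delta>0$.

*Proof.* In both cases $\bar x$ is the only minimizer of $\ell$ on the closed convex set $B(\bar x)$. So the sublevel sets of $\ell$ on $B(\bar x)$ are bounded [14, Corollary 8.7.1], and so are those of $f$. Hence $f$ attains its minimum $v$ over $B(\bar x)$ on a nonempty bounded set.

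If $y\in B(\bar x)$ and $f(y)=p$, then $\ell(y)=0$, so $y=\bar x$, which is impossible. Thus $v>p$. Lemma 2.6 with $G=F-F(\bar x)$ gives $Z_1\in S$ with $g(Z_1)+\operatorname{Tr}[Z_1F(\bar x)]>p$.

The convex function $Z\mapsto L(\bar x,Z)-g(Z)$ is therefore strictly less than $\varepsilon$ at $Z_1$. At $Y_\delta$ it is at most $\varepsilon+\delta$. The assertion follows from (3.2). □

We can now give the exact constraint qualification for an arbitrary cone.

**Theorem 3.7 (ε-strong duality).** Let $C$ be any closed convex cone and let $\kappa>1$. Then SD(κ) holds if and only if Q(κ) holds.

*Proof.* In both directions the system is gap-free, by Lemma 3.4.

(⇒) Let $x,\ell,\varepsilon$ satisfy (3.5). If $\ell(x)=0$, then $\ell$ has another zero in $B(x)$, and Lemma 3.5 gives $Z$.

If $\ell(x)>0$, we may assume that $\varepsilon=\ell(x)$. Take $f=\ell$. Then $x$ is an ε-approximate solution, and by (3.2) the pair $(x,Z)$ is feasible exactly when $Z\in\Lambda(\ell,x)$. For $0<\delta\le(\kappa-1)\varepsilon$, choose $Y_\delta\in S$ with $g(Y_\delta)\ge-\delta$. If some $(x,Y_\delta)$ is feasible, we are done, because

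$$
\operatorname{Tr}[Y_\delta F(x)]=\varepsilon-L(x,Y_\delta)\le\varepsilon+\delta\le\kappa\varepsilon .
$$

Otherwise Lemma 3.1(ii) gives $w\ge\varepsilon-\delta$ for all these $\delta$, so $w\ge\varepsilon$. The matrix $Z$ supplied by SD(κ) then lies in $\Lambda(\ell,x)$ and satisfies $\varepsilon-\operatorname{Tr}[ZF(x)]\ge\varepsilon-\kappa\varepsilon$.

(⇐) Let $\bar x$ be an ε-approximate solution, with $\varepsilon>0$. Choose $\ell\in\mathcal P$ with $f\ge p+\ell$. Since the system is gap-free, there are $Y_\delta\in S$ with $g(Y_\delta)\ge p-\delta$ for all $\delta>0$. By Lemma 3.1(i), it suffices to find a feasible pair $(\bar x,Z)$ with

$$
L(\bar x,Z)\ge p-(\kappa-1)\varepsilon. \tag{3.10}
$$

*Case 1: $f(\bar x)<p+\varepsilon$.* We have $p-\delta\le g(Y_\delta)\le L(\bar x,Y_\delta)\le f(\bar x)$. So $Z=Y_\delta$ satisfies (3.2) and (3.10) for small $\delta$.

*Case 2: $f(\bar x)=p+\varepsilon$, and one of the two alternatives in Lemma 3.6 holds.* The objective value of the pair (3.9) is at least $(1-t)(p-\delta)+tL(\bar x,Z_1)$. Choosing first $t$ and then $\delta$ small makes this pair feasible and gives (3.10).

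*Case 3: $f(\bar x)=p+\varepsilon$, and neither alternative holds.* Since $\ell(\bar x)\le\varepsilon$, Q(κ) gives $Z\in\Lambda(\ell,\bar x)$ with $s:=\operatorname{Tr}[ZF(\bar x)]\le\kappa\varepsilon$. For $y\in C$,

$$
L(y,Z)\ge p+\ell(y)-\operatorname{Tr}[ZF(y)]\ge p-s=L(\bar x,Z)-\varepsilon. \tag{3.11}
$$

Thus $(\bar x,Z)$ is feasible, and $L(\bar x,Z)=p+\varepsilon-s$ satisfies (3.10). □

**Corollary 3.8.** For any closed convex cone $C$, the antichain condition implies SD(κ) for every $\kappa>1$. In particular, this applies whenever $\{x\mid F(x)\succeq0\}$ is bounded.

*Proof.* The antichain condition says that $B(x)=\{x\}$ for all $x\in A$. Every recession direction $r$ of $A$ satisfies $a+r\in B(a)$, so $A$ is compact. Lemma 2.6 supplies the matrices $Y_\delta$ in the preceding proof, and only Cases 1 and 2 occur.

If $\{x\mid F(x)\succeq0\}$ is bounded, then $\hat F(r)\succeq0$ forces $r=0$, so the antichain condition holds. □

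Under (H), the qualification takes a geometric form that does not involve κ.

**Theorem 3.9.** Suppose that $C$ is nice or, more generally, that (H) holds. The following are equivalent.

(a) SD(κ) holds for every $\kappa>1$.

(b) SD(2) holds.

(c) For some finite $\kappa\ge0$, the requirement in Definition 3.2 holds for all objectives $f=\|\cdot-b\|^2$ with $b\in\mathbb R^m$.

(d) The antichain condition holds, or $R(T_C,S)$ holds.

*Proof.* The implications (a)⇒(b)⇒(c) are clear.

(c)⇒(d). Suppose that the antichain condition fails. Then there are $x\in A$ and $r\ne0$ with $x+r\in A$ and $\hat F(r)\succeq0$. Write $a=\lambda x+(1-\lambda)x'$ with $x'\in A$ and $0<\lambda<1$. Then $y=a+\lambda r$ lies in $B(a)\setminus\{a\}$.

Let $h\in\mathcal M$ and $\varepsilon>0$. The function (3.8) built from $a$, $y$ and $h$ has the form $\alpha\|\cdot-b\|^2+\beta$ with $\alpha>0$. So (c) and Lemma 3.5 give $Z\in\Lambda(h,a)$ with $\operatorname{Tr}[ZF(a)]\le\kappa\varepsilon$.

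The affine function $h-\operatorname{Tr}[Z(F-F(a))]$ is nonnegative on $C$ and zero at $a$, hence nonnegative on $T_C$. Therefore $h+\kappa\varepsilon\ge\operatorname{Tr}[ZF]$ on $T_C$. As $\varepsilon$ is arbitrary, Lemma 2.8 gives $R(T_C,S)$.

(d)⇒(a). By Corollary 3.8, we may assume $R(T_C,S)$. We claim that, for all $h\in\mathcal M$, $x\in A$ and $\delta>0$,

$$
\text{there is }Y\in\Lambda(h,x)\text{ with }\operatorname{Tr}[YF(x)]\le\delta. \tag{3.12}
$$

By Lemma 2.8, there are $Y\in S$, $c\in T_C^+$ and $\gamma\ge0$ with

$$
h+\delta-\operatorname{Tr}[YF]=\langle c,\cdot\rangle+\gamma .
$$

By (2.3), $\langle c,x\rangle=0$. Hence $\operatorname{Tr}[YF(x)]=\delta-\gamma\le\delta$, and $h-\operatorname{Tr}[Y(F-F(x))]=\langle c,\cdot\rangle\ge0$ on $C$. This proves (3.12).

Now let $\kappa>1$, and let $x,\ell,\varepsilon$ satisfy (3.5). Write $\ell=\ell_0+h$ with $\ell_0\in\mathcal D$ and $h\in\mathcal M$. Apply (3.4) to $\ell_0$, and apply (3.12) to $h$ with $\delta=(\kappa-1)\varepsilon$. The sum $Z$ of the two matrices lies in $\Lambda(\ell,x)$, and $\operatorname{Tr}[ZF(x)]\le\ell(x)+\delta\le\kappa\varepsilon$. Thus Q(κ) holds, and Theorem 3.7 applies. □

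It remains to treat the constants $\kappa\le1$.

**Theorem 3.10 (sharp ε-strong duality).**

(i) If $C\ne\{0\}$, then SD(κ) fails for every $\kappa<1$.

(ii) If $\mathcal D$ is closed, then SD(1) holds.

(iii) If $C$ is polyhedral, or if $a\in\operatorname{ri}C$, then SD(1) holds if and only if $\mathcal D$ is closed.

(iv) Under (H), SD(1) holds if and only if both $R(C,T_S)$ and condition (d) of Theorem 3.9 hold.

*Proof.* (i) For $f=\|\cdot-a\|^2$, Lemma 3.1(ii) with $Z=0$ gives $w\ge\varepsilon$. But $L(a,Z)\le0$ for every $Z\in S$.

(ii) Let $\bar x$ be an ε-approximate solution. Since $\mathcal P=\mathcal D$, Proposition 2.5(iii) gives $Z\in S$ with $g(Z)=p$. Then

$$
w-\varepsilon\le p=g(Z)\le L(\bar x,Z)\le f(\bar x)\le g(Z)+\varepsilon .
$$

So $(\bar x,Z)$ is feasible and is an ε-approximate solution of SDD.

(iii) Assume SD(1). If $C=\{0\}$, then $\mathcal D=\{\ell\mid\ell(0)\ge0\}$ is closed. So let $C\ne\{0\}$. Put

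$$
W=\hat F^*(T_S^+)+T_C^+,\qquad V=\{\nabla h\mid h\in\mathcal M\}.
$$

By (2.3) and (2.4), the convex cone $W$ lies in the subspace $V$. Its dual is $W^+=\{r\in T_C\mid\hat F(r)\in T_S\}$.

Take $h\in\mathcal M$ and $f=h+\|\cdot-a\|^2$. As in Lemma 3.5, $p=0$ and $w=\varepsilon$. So SD(1) at $\bar x=a$ gives $Z\in T_S^+$ with $f+\varepsilon\ge\operatorname{Tr}[ZF]$ on $C$. Since $\varepsilon>0$ is arbitrary, $f(x)\ge0$ whenever $x\in C$ and $F(x)\in T_S$.

Let $r\in W^+$. Our assumption on $C$ gives $a+tr\in C$ for small $t>0$, and $F(a+tr)\in T_S$. Hence $\langle\nabla h,r\rangle\ge0$. This shows that $V\subset\operatorname{cl}W$. A dense convex subset of $V$ is all of $V$, so $W=V$.

Thus every $h\in\mathcal M$ has the same gradient as some $\operatorname{Tr}[ZF]+\langle c,\cdot\rangle$ with $Z\in T_S^+$ and $c\in T_C^+$. Both functions vanish at $a$, so they are equal. Hence $\mathcal M\subset\mathcal D$, and Lemma 2.7 gives $\mathcal D=\mathcal P$, which is closed. The converse is (ii).

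(iv) (⇒) Condition (d) follows from Theorem 3.9. We verify $R(C,T_S)$ through Lemma 2.8. Let $h\in\mathcal M$.

If $a\in\operatorname{ri}C$, then $h\in\mathcal D$ by (iii). So $h\ge\operatorname{Tr}[ZF]$ on $C$ for some $Z\in S$, and evaluation at $a$ shows that $Z\in T_S^+$.

If $a\notin\operatorname{ri}C$, there is $c\in T_C^+$ that does not vanish identically on $C$. By (2.3), $h-\langle c,\cdot\rangle\in\mathcal M$. Take $f=h$. By Lemma 3.4, for each $\delta>0$ there is $Y_\delta\in S$ with $L(\cdot,Y_\delta)\ge\langle c,\cdot\rangle-\delta$ on $C$. The right side is at least $-\delta$ and is unbounded above on $C$, so Lemma 3.1(ii) gives $w\ge\varepsilon$. Now SD(1) at $\bar x=a$ gives $Z\in T_S^+$ with $h+\varepsilon\ge\operatorname{Tr}[ZF]$ on $C$, as required.

(⇐) Let $\bar x$ be an ε-approximate solution and put $\eta=f(\bar x)-p\in[0,\varepsilon]$. We need a feasible pair with $L(\bar x,Z)\ge p$.

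Choose $\ell\in\mathcal P$ with $f\ge p+\ell$. Write $\ell=\ell_0+h$, where $h\in\mathcal M$ and $\ell_0\ge\operatorname{Tr}[Z_0F]$ on $C$ for some $Z_0\in S$. Then $s_0:=\operatorname{Tr}[Z_0F(\bar x)]$ lies in $[0,\eta]$.

By $R(C,T_S)$, for each $\delta>0$ there is $U_\delta\in T_S^+$ with $h+\delta\ge\operatorname{Tr}[U_\delta F]$ on $C$. By (2.3), $\operatorname{Tr}[U_\delta F(\bar x)]=0$. So $Y_\delta=Z_0+U_\delta$ satisfies

$$
g(Y_\delta)\ge p-\delta,\qquad L(\bar x,Y_\delta)=p+\eta-s_0\ge p .
$$

If $\eta-s_0<\varepsilon$, then $(\bar x,Y_\delta)$ is feasible for small $\delta$, and we are done. Otherwise $\eta=\varepsilon$ and $s_0=0$, and we use (d).

Under the antichain condition, the pair (3.9) has value $(1-t)(p+\varepsilon)+tL(\bar x,Z_1)$. This is at least $p$ for small $t$, and the pair is then feasible for small $\delta$.

Under $R(T_C,S)$, take $Y$ from (3.12) with $x=\bar x$ and $\delta=\varepsilon$. Then $Z=Z_0+Y$ lies in $\Lambda(\ell,\bar x)$ and $\operatorname{Tr}[ZF(\bar x)]\le\varepsilon$. By (3.11), $(\bar x,Z)$ is feasible, and its value is at least $p$. □

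For polyhedral cones, Theorem 3.9 reduces to a zero gap condition for a different system.

**Corollary 3.11.** Let $C$ be polyhedral, so that $T_C$ is obtained by deleting the inequalities of $C$ that are strict at $a$. Then $(C,F)$ has SD(2) if and only if $(T_C,F)$ is gap-free. In particular, for $C=\mathbb R^m$, SD(2) holds exactly for the gap-free systems.

*Proof.* The feasible set $A'$ of $(T_C,F)$ coincides with $A$ near $a$, so $\operatorname{aff}A'=\operatorname{aff}A$. By Lemma 2.8, and Lemma 2.7 applied to $(T_C,F)$, this system is gap-free exactly when $R(T_C,S)$ holds.

A recession direction $r$ of $A'$ satisfies $a+tr\in B(a)$ for small $t>0$. So the antichain condition makes $A'$ compact, and then $(T_C,F)$ is gap-free by Lemma 2.6. Now apply Theorem 3.9. □

**Remark 3.12.** (1) Niceness is exactly the property of $C$ that makes Theorem 3.9 valid for all $F$. Suppose that $C^++E^\perp$ is not closed for some face $E$. Let $F$ be diagonal with entries $\pm\langle e_i,x\rangle$, where the $e_i$ span $E^\perp$. Then $A=E$ and $R(T_C,S)$ holds. Take $u\in\operatorname{cl}(C^++E^\perp)\setminus(C^++E^\perp)$ and $f=\langle u,\cdot\rangle$. Then $0$ solves SDP, but $g\equiv-\infty$, so SDD is infeasible.

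(2) The restriction $\varepsilon>0$ is essential. Under (H), the conclusion for $\varepsilon=0$ and all $f$ forces $\mathcal D$ to be closed. Indeed, let $h\in\mathcal M$ and $f=h+\|\cdot-a\|^2$. Every $L(\cdot,Z)$ attains its infimum on $C$, so $w=\sup g=0$. If $(a,Z)$ solves SDD, then $a$ minimizes $L(\cdot,Z)$ on $C$ with value $0$. Linearizing at $a$ gives $h\in\mathcal D$, so $\mathcal D=\mathcal P$.

We conclude with examples that separate the conditions above.

**Example 3.13.** Let $C=\mathbb R^2_+$ and

$$
F(x)=\begin{pmatrix}0&x_1-1\\x_1-1&1-\tau x_2\end{pmatrix},\qquad\tau\in\{0,1\}. \tag{3.13}
$$

We may take $a=(1,1/2)$. Then $T_C=\mathbb R^2$ and $T_S=\{M\mid M_{11}\ge0\}$.

*The case $\tau=0$.* Here $A=\{1\}\times\mathbb R_+$. If $F(x)+\delta I\succeq0$, then $(x_1-1)^2\le\delta(1+\delta)$, so $R(T_C,S)$ holds. Since $F(x)\in T_S$ for all $x$, condition $R(C,T_S)$ fails. Hence SD(κ) holds exactly for $\kappa>1$. By Theorem 3.10(ii), $\mathcal D$ is not closed, so the theorem of [3] does not apply.

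*The case $\tau=1$.* Here $A=\{1\}\times[0,1]$ is compact, so the system is gap-free. Take $f=x_1+x_2$, $0<\varepsilon\le1$, and the ε-approximate solution $\bar x=(1,\varepsilon)$. For $Z=(z_{ij})\in S$, the value $g(Z)$ is finite only if $z_{12}\le1/2$, and then

$$
L(\bar x,Z)-g(Z)=(1-2z_{12})+(1+z_{22})\varepsilon .
$$

So (3.2) forces $z_{12}=1/2$ and $z_{22}=0$, which contradicts $Z\succeq0$. Thus SD(κ) fails for every κ.

**Example 3.14.** Let

$$
C=\Bigl\{x\in\mathbb R^4\Bigm| x_3\ge\sqrt{x_1^2+x_2^2}\Bigr\},\qquad F(x)=\operatorname{diag}(x_2-1,\ 1-x_3,\ x_4,\ 1-x_4).
$$

The cone $C$ is nice, $A=\{(0,1,1)\}\times[0,1]$, and the antichain condition holds. If $x\in C$ and $F(x)+\delta I\in T_S$ with $0<\delta<1$, then $1-\delta\le x_2\le x_3\le1+\delta$ and $x_1^2\le4\delta$. So $R(C,T_S)$ holds, and hence SD(1) holds.

On the other hand, $T_C=\{x\mid x_3\ge x_2\}$ contains the point $(1,1,1,1/2)\notin\operatorname{aff}A$, at which $F\succeq0$. So $R(T_C,S)$ fails.

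Moreover, $\mathcal D$ is not closed. Otherwise $-x_1\ge\operatorname{Tr}[ZF]$ would hold on $C$ for some $Z\in S$, with equality at $a$. It would then hold on $T_C$, which is false at the point above. Thus the antichain alternative is needed in Theorem 3.9, and Theorem 3.10(iii) does not extend to all nice cones.

**Example 3.15.** Given $\kappa_0>1$, we construct a system for which SD(κ) holds if and only if $\kappa\ge\kappa_0$. Let $C_0\subset\mathbb R^4$ be the closed convex set defined by

$$
\begin{gathered}
x_2\ge0,\qquad x_3\ge0,\qquad x_1+\sqrt{x_2x_3}\ge1,\qquad x_1+\kappa_0x_2\ge0,\\
x_1-2\beta x_2+\beta^2+x_4/\beta\ge0\quad\text{for all }\beta>0 .
\end{gathered}\tag{3.14}
$$

Let $C\subset\mathbb R^5$ be the closed cone generated by $C_0\times\{1\}$, and let

$$
F(x)=\operatorname{diag}(1+x_2,\ 1-x_2,\ x_4,\ -x_4,\ x_5-1,\ 1-x_5).
$$

An affine function is nonnegative on $C_0\times\{1\}$ exactly when adding a suitable multiple of $x_5-1$ makes it nonnegative on $C$. The last two entries of $F$ supply these multiples and vanish on $A$. We may therefore put $x_5=1$, work on $C_0$, and record only the diagonal entries $(z_1,\dots,z_4)$ of $Z$.

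The set $A$ is given by $x_4=0$ and $(x_1,x_2,x_3)\in K_1\cap K_2\cap K_3$, where

$$
K_1=\{x_2,x_3\ge0,\ x_1+\sqrt{x_2x_3}\ge1\},\quad K_2=\{x_2\ge0,\ x_1\ge x_2^2\},\quad K_3=\{x_2\le1\}.
$$

*Step 1: $\mathcal P=\mathcal D+\mathbb R_+x_1$.* The point $(2,1/2,1)$ is interior to all three sets. By [14, Corollary 16.4.1], each $\ell\in\mathcal P$ equals $\ell_1+\ell_2+\ell_3+\lambda x_4$, with $\ell_i$ affine and nonnegative on $K_i$. The functions $\ell_1$, $\ell_3$ and $\lambda x_4$ belong to $\mathcal D$. Also $\ell_2=\alpha x_1+\mu x_2+\gamma$ with $\alpha,\gamma\ge0$.

If $\mu\ge0$, then $\ell_2-\alpha x_1\in\mathcal D$. If $\mu<0$, then $\alpha>0$, and $\gamma\ge\alpha\beta^2$ for $\beta=-\mu/(2\alpha)$. In that case $\ell_2+\alpha x_4/\beta\ge0$ on $C_0$, so $\ell_2\in\mathcal D$. This proves one inclusion, and the other is clear.

*Step 2: Q($\kappa_0$) holds.* By Step 1 and (3.4), it suffices to find, for each $\bar x\in A$, a matrix $Z\in\Lambda(x_1,\bar x)$ with $\operatorname{Tr}[ZF(\bar x)]\le\kappa_0\bar x_1$.

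If $\bar x_2=0$, then $\bar x_1\ge1$, and $z=(0,\kappa_0,0,0)$ works.

If $\bar x_2>0$, then $\bar x_1>0$. Take $z=(2\beta,0,0,1/\beta)$ with $0<\beta\le2\bar x_2$. On $C_0$ we have

$$
2\beta(x_2-\bar x_2)-x_4/\beta\le x_1+\beta^2-2\beta\bar x_2\le x_1 ,
$$

so $Z\in\Lambda(x_1,\bar x)$. Finally, $\operatorname{Tr}[ZF(\bar x)]=2\beta(1+\bar x_2)\le\bar x_1$ for small $\beta$.

*Step 3: Q(κ) fails for $\kappa<\kappa_0$.* Take $\bar x=(1,0,0,0)$, $\ell=x_1$ and $\varepsilon=1$. Any $Z\in\Lambda(x_1,\bar x)$ satisfies

$$
x_1\ge(z_1-z_2)x_2+(z_3-z_4)x_4\quad\text{on }C_0. \tag{3.15}
$$

For $\eta>0$ put $\sigma=\kappa_0\eta+2\eta^2$. For every $\beta>0$,

$$
\beta(\kappa_0\eta+2\beta\eta-\beta^2)\le\beta(\sigma-\beta^2/2)\le\sqrt2\,\sigma^{3/2}.
$$

Hence the point $\bigl(-\kappa_0\eta,\ \eta,\ (1+\kappa_0\eta)^2/\eta,\ \sqrt2\,\sigma^{3/2}\bigr)$ lies in $C_0$. Substitute it in (3.15), divide by $\eta$, and let $\eta\downarrow0$. This gives $z_2-z_1\ge\kappa_0$, so $\operatorname{Tr}[ZF(\bar x)]=z_1+z_2\ge\kappa_0$.

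By Theorem 3.7, the best constant of this system is exactly $\kappa_0$. So the dependence of Q(κ) on κ cannot be removed for general cones.
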